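# A Sharp Exponential Sample Threshold for Sample-Seeded K-Means on Gaussians with Imbalanced Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage methods for open-world semi-supervised learning run K-Means on an embedding in which seen classes are tighter than novel ones. Wang et al. model this by an equal mixture of two spherical Gaussians in $\mathbb R^d$ whose standard deviations have ratio $\gamma$. They state that both classes are recovered with 95% accuracy when $1<\gamma<2$, the separation rate exceeds 3, and the sample size exceeds an unspecified constant $\overline N$. We determine the growth of this constant for Lloyd's algorithm. Fix the two rates in this range and seed the algorithm at two random samples. For one run to succeed with a prescribed probability in $(1/2,1)$, the necessary and sufficient sample size as $d\to\infty$ is

$$\overline N=\exp\left(\Big(\frac{(\gamma^2-1)^2}{8\gamma^2(\gamma^2+1)}+o(1)\Big)d\right).$$

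With equal variances, $d^4$ samples suffice. We also find the exact exponent for seeds that average a fixed number of samples, including labeled class means, and for one seed per class at separations of order $\sqrt d$. Finally, take a fixed number $K$ of equally weighted classes with distinct variances, largest deviation ratio $\gamma$, and mean distances $o(\sqrt d)$. Below an exponential sample size, k-means++ followed by Lloyd's algorithm has accuracy $O(\gamma^2\ln K/K)$ with probability at least $1-1/K-o(1)$.

## I. Introduction

In open-world semi-supervised learning, unlabeled data must be sorted into seen classes, which have labels, and novel classes, which have none. Supervision tends to make the seen classes more compact. Wang et al. [1] identify this variance imbalance as an obstacle for K-Means and build their method, OpenIMA, around it.

Their Theorem 1 concerns two Gaussians with imbalance rate $1<\gamma<2$. Its second point says that imbalance is harmless once the separation rate $\alpha$ exceeds 3, provided there are at least $\overline N$ samples. The proof initializes the centers at averages of random samples and then follows their expectations, which lie on the line through the class means. The dimension plays no part in that calculation.

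One might therefore hope to strengthen the theorem to a sample size linear or polynomial in $d$. We show that this is impossible for the algorithm and initialization in question.

The reason is that a seed carries noise of length proportional to $\sqrt d$. If one seed is noisier than the other, their bisecting hyperplane lies order $\sqrt d$ standard deviations from both class means. Without exponentially many samples, the noisier seed attracts only the samples that formed it. The other center then moves to the overall mean, and the noisier seed never gains a new point. Table I shows the effect. At fixed separation, drawing one seed from each class is exponentially worse than drawing both from the same class.

**Table I.** Consequences of Theorem 1 for fixed $1<\gamma<2$ and $\alpha>3$.

| Seeds | Sample threshold as $d\to\infty$ |
|---|---|
| Two samples of the same class | at most $d^4$ |
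| One sample of each class | $\exp\big(\frac{(\gamma^2-1)^2}{8\gamma^2(\gamma^2+1)}d+o(d)\big)$ |
| Mean of $m$ labeled seen samples, and one novel sample | $\exp\big(\frac{(\gamma^2-1/m)^2}{8\gamma^2(\gamma^2+1/m)}d+o(d)\big)$ |

Our contributions are as follows.

- For two balanced spherical Gaussians in the accuracy regime of [1], we prove matching lower and upper bounds on the exponent of $\overline N$. The upper bound is a global convergence theorem for Lloyd's algorithm with all samples reused at every iteration.
- With one sample seed per class, we determine the trade-off between sample size and separation of order $\sqrt d$. At subexponential sample sizes $N\ge d^4$, the constant 3 must be replaced by $(1+o(1))\sqrt{d(\gamma-1)/(\gamma+1)}$.
- For a fixed number of balanced classes at distances $o(\sqrt d)$, we show that below an exponential sample size only the seeds of smallest variance can attract other points. This covers k-means++ and its greedy variant.

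## II. Related Work

### A. Convergence on Gaussian Mixtures

The closest positive result is by Chaudhuri, Dasgupta and Vattani [3]. They prove polynomial sample bounds for two spherical Gaussians, allowing unequal variances. Their variant of 2-means uses fresh samples in each round and forces the boundary through the overall mean. We borrow their idea of tracking the angle of the boundary's normal, and our formula (5) extends their recursion to a boundary with an offset. Our results show that freeing the offset, as Lloyd's algorithm [2] does, can raise the sample requirement from polynomial to exponential.

Lu and Zhou [4] analyze Lloyd's algorithm from a good initialization, and from a random one in a symmetric two-component model. Wu and Zhou [5] prove nearly optimal guarantees for randomly initialized EM in the symmetric model. Our $d^4$ bound serves only as a contrast and is not optimized.

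### B. Failure of Local Algorithms

With three or more components, bad local optima exist even with infinite data [6], [7]. In high dimension, Silva-Sánchez and Lederman [8] and Lederman et al. [9] show that finite samples create spurious fixed points of Lloyd's algorithm for two components. The main result of [9] makes almost every partition a fixed point, with equal variances, large noise and $d\gtrsim N^3$. Our failure persists when $N$ is exponentially larger than $d$.

Zhang et al. [10] prove an exponential *time* lower bound for a population gradient EM algorithm, with at least three identity-covariance components at separation $d^{1/2-\epsilon}$. In their proof one center moves inward and starves the centers left at distance about $\sqrt d$. The same mechanism maintains our trap. Here it is triggered by unequal seed variances, occurs with two components, and ends at an exactly determined sample exponent.

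The underlying geometry is familiar. Points near the data mean tend to be the nearest neighbors of many others [11], and Dasgupta and Schulman [12] exclude nested Gaussians by a separation assumption like the one in Theorem 2. To our knowledge, the exponential sample thresholds below are new.

### C. Seeding with Labels

Seeded K-Means [13] starts centers at labeled class means. Generalized category discovery [14] does this for seen classes and starts the other centers at unlabeled samples. Wang et al. [1] report that ordinary K-Means performs better on their data. Corollary 2 identifies one mechanism by which labeled seeds can hurt.

## III. Preliminary

### A. Problem Definition

We observe $N$ independent samples from

$$P=\tfrac12\mathcal N(\mu_1,I_d)+\tfrac12\mathcal N(\mu_2,\gamma^2I_d),\qquad \mu_1=-ae_1,\quad\mu_2=ae_1,$$

where $e_1$ is the first coordinate vector. Class 1 is seen and has $\sigma_1=1$. Class 2 is novel and has $\sigma_2=\gamma\ge1$. The separation rate of [1] is $\alpha=2a/(1+\gamma)$. Sample $x_i$ has class $y_i$.

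Lloyd's algorithm assigns each sample to its nearest center, replaces each center by the mean of its cluster, and repeats until nothing changes. An empty cluster keeps its center. Ties have probability zero in the runs we analyze.

The accuracy of a class is the fraction of its samples in the cluster matched to it. A run **succeeds** if some one-to-one matching gives both classes accuracy above 0.95.

Throughout, $d\to\infty$ and $N=N(d)\to\infty$. We write "w.h.p." for "with probability tending to one". Estimates $o(\cdot)$ of random quantities hold in probability.

### B. Seed Variances

Let $S_1,S_2$ be disjoint sets of samples, of fixed sizes $m_1,m_2$, and let seed $j$ be the average over $S_j$. The indices are chosen independently of the data, and we condition on the classes of these samples. This covers both random and labeled seeds. Define

$$\tau_j=\frac1{m_j^2}\sum_{i\in S_j}\sigma_{y_i}^2,\qquad \kappa=\frac{(\tau_1-\tau_2)^2}{8\gamma^2(\tau_1+\tau_2)}.\tag{1}$$

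Thus $\tau_j$ is the variance of each coordinate of seed $j$.

**Definition 1.** A run is **trapped** if, at every iteration, the cluster of the seed with larger $\tau_j$ is a subset of $S_j$.

In a trapped run, one class has accuracy $o(1)$ under either matching. If the large cluster is matched to the seen class, this is the novel class.

## IV. Sample Thresholds

### A. Fixed Separation

The assumption $a\ge9\gamma/4$ below holds whenever $\gamma\le2$ and $\alpha\ge3$. It also holds for every $\gamma$ when $\alpha\ge4.5$.

**Theorem 1.** Fix $\gamma\ge1$, $a\ge9\gamma/4$, and the sizes and classes of the seed sets. Then w.h.p.:

1. If $\limsup(\ln N)/d<\kappa$, the run is trapped.
2. If $\liminf(\ln N)/d>\kappa$, or if $\kappa=0$ and $N\ge d^4$, the run ends with both accuracies above 0.98.

Let $\overline N(d,\delta)$ be the least number such that a run succeeds with probability at least $1-\delta$ for every $N\ge\overline N(d,\delta)$.

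**Corollary 1.** Fix $\gamma>1$ and $a\ge9\gamma/4$, and let each seed average $m$ uniformly chosen samples, with $m$ fixed. For $0<\delta<2\cdot4^{-m}$,

$$\lim_{d\to\infty}\frac{\ln\overline N(d,\delta)}d=\frac{(\gamma^2-1)^2}{8m\gamma^2(\gamma^2+1)}.$$

If $N\ge d^4$ and $\ln N=o(d)$, the success probability tends to $\binom{2m}m4^{-m}$.

*Proof.* The exponent $\kappa$ is largest when one seed set is entirely seen and the other entirely novel. This has probability $2\cdot4^{-m}$ and gives the displayed value. The exponent vanishes exactly when the two sets contain equally many novel samples, which has probability $\binom{2m}m4^{-m}$. Apply Theorem 1 to each composition. ∎

**Corollary 2.** Fix $\gamma\ge1$ and $a\ge9\gamma/4$. Let one seed be the mean of a fixed number $m\ge2$ of labeled seen samples, and let the other be a random sample. The run is trapped w.h.p. if

$$\limsup\frac{\ln N}d<\frac{(m-1)^2}{8\gamma^2m(m+1)}.$$

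*Proof.* Here $\tau_1=1/m$ and $\tau_2\in\{1,\gamma^2\}$. The value of (1) is smallest at $\tau_2=1$. ∎

**Interpretations.**

- The constant in [1] is exponential in the dimension for every fixed $\gamma>1$. The exponent does not depend on the fixed separation.
- Averaging more samples per seed lowers the exponent, but it makes trapping more likely at subexponential sample sizes.
- Labeled seeds create a trap even when $\gamma=1$. Forcing the labeled samples into their own cluster changes nothing, because they are already there.

### B. Growing Separation

**Theorem 2.** Fix $\gamma>1$ and take one sample of each class as the seeds. Suppose $\|\mu_1-\mu_2\|^2/d\to D\in(0,\infty)$, and put

$$\kappa_D=\frac{(\gamma^2-1-D)_+^2}{8\gamma^2(\gamma^2+1+D)}.$$

Then w.h.p.:

1. If $\limsup(\ln N)/d<\kappa_D$, the run is trapped.
2. If $\liminf(\ln N)/d>\kappa_D$, or if $D>\gamma^2-1$ and $N\ge d^4$, both final accuracies are $1-o(1)$.

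The boundary $D=\gamma^2-1$ corresponds to $\alpha\sim\sqrt{d(\gamma-1)/(\gamma+1)}$.

### C. Many Classes

With two classes and single-sample seeds, restarts help, since half of all seed pairs come from one class. With many classes they can be much less effective.

In k-means++ [15], the first seed is uniform. Each later seed is drawn with probability proportional to its squared distance from the nearest earlier seed. The greedy variant makes $\ell$ such draws and keeps one, and we allow any rule for this choice. Put $\ell=1$ for uniform seeding and for ordinary k-means++. Overall accuracy is the fraction of samples classified correctly under the best one-to-one matching.

**Theorem 3.** Fix $K$, $\ell$ and $\sigma_1,\dots,\sigma_K\in[1,\gamma]$, not all equal. Sample from the equal mixture of the $\mathcal N(\mu_i,\sigma_i^2I_d)$, where $\max_{i,j}\|\mu_i-\mu_j\|=o(\sqrt d)$. Choose $K$ seeds by any of the three methods above. Suppose

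$$\limsup\frac{\ln N}d<\min_{\sigma_i\ne\sigma_j}\frac{(\sigma_i^2-\sigma_j^2)^2}{8\gamma^2(\sigma_i^2+\sigma_j^2)}.$$

1. W.h.p., every seed whose variance exceeds the smallest variance among the seeds is a singleton cluster at every iteration.
2. If the $\sigma_i$ are distinct, then for every integer $q\ge8\gamma^2\ell$ the overall accuracy exceeds $q/K$ with probability at most $Ke^{-q}+o(1)$.
3. If half the classes have $\sigma_i=1$ and half have $\sigma_i=\gamma$, ordinary k-means++ has expected overall accuracy at most $\frac2{3+\gamma^2}+\frac1K+(\frac23)^K+o(1)$.

**Interpretations.** For distinct variances and $\ell=O(\ln K)$, a union bound shows that even the best of $K^{O(1)}$ restarts has accuracy $O(\gamma^2\ln K/K)$, with probability at least $1-1/K-o(1)$. This includes mixtures whose pairwise mean distances tend to infinity, where the nearest true mean classifies almost every sample correctly.

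## V. Proof

### A. Proof Skeleton

For the lower bounds, we show that no outside sample crosses the first boundary or any boundary that can follow it. For the upper bounds, we approximate the sample iteration uniformly by a map of two real variables, the direction and the offset of the boundary. A large offset roughly halves at every step. The direction then moves toward $e_1$, and monotonicity of the K-Means objective excludes the bad fixed points. The two supporting lemmas are proved last.

### B. Proof of the First Points of Theorems 1 and 2

Choose $\lambda$ strictly between $\limsup(\ln N)/d$ and the relevant exponent. Write $x_i=\mu_{y_i}+\sigma_{y_i}g_i$ with $g_i$ standard Gaussian. Call the members of $S_1\cup S_2$ seed samples. The following hold w.h.p.

- **(F1)** $\max_i\|x_i\|=O(\sqrt d)$, and the mean of all samples has norm $o(\sqrt d)$.
- **(F2)** For seed samples, $\langle g_i,g_j\rangle=d\,\mathbf 1\{i=j\}+o(d)$, and the inner products of $g_i$ with the class means are $o(d)$.
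- **(F3)** If $w$ is a function of the seed samples, every other sample satisfies $\langle x_i,w\rangle\le\langle\mu_{y_i},w\rangle+\gamma\sqrt{2\lambda d}\,\|w\|$.

The first two are standard Gaussian concentration. The third fails with probability at most $Ne^{-\lambda d}\to0$, and we use it for boundedly many $w$.

A sample $x$ prefers center $\theta_2$ to $\theta_1$ exactly when

$$2\langle x,\theta_2-\theta_1\rangle>\|\theta_2\|^2-\|\theta_1\|^2.\tag{2}$$

**Theorem 1, first assignment.** Assume $\tau_2>\tau_1$. By (F2), the right side of (2) is $(\tau_2-\tau_1+o(1))d$, and $\|\theta_2-\theta_1\|^2=(\tau_1+\tau_2+o(1))d$. For non-seed samples, (F3) bounds the left side by

$$\big(2\gamma\sqrt{2\lambda(\tau_1+\tau_2)}+o(1)\big)d.$$

Since $\lambda<\kappa$, none of them joins cluster 2. For members of $S_1$ the left side is negative, so they also join cluster 1.

Let $\sigma_+^2$ be the largest variance in $S_2$. For a member of $S_2$ with this variance, the left side is $(2\sigma_+^2/m_2+o(1))d\ge(2\tau_2+o(1))d$, so it joins cluster 2. Call a subset of $S_2$ *admissible* if it contains all members of variance $\sigma_+^2$. We have shown that cluster 2 is admissible.

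**Theorem 1, later assignments.** Suppose cluster 2 is an admissible set $U$, and put $\tau_U=|U|^{-2}\sum_{i\in U}\sigma_{y_i}^2$. Removing low-variance members raises the average variance and lowers the count. Hence

$$\tau_2\le\tau_U\le\sigma_+^2/|U|.$$

By (F1), the new center $\theta_1$ has norm $o(\sqrt d)$. Uniformly over the samples, (2) therefore becomes

$$2\langle x,\theta_2\rangle>(\tau_U+o(1))d.$$

There are three cases to check.

- Non-seed samples fail this test by (F3), because $\lambda<\kappa\le\tau_2/(8\gamma^2)\le\tau_U/(8\gamma^2)$.
- Seed samples outside $U$ fail it by (F2).
- Members of $U$ with variance $\sigma_+^2$ pass it, because $2\sigma_+^2/|U|\ge2\tau_U$.

So the next cluster is again admissible. There are boundedly many admissible sets, so these estimates hold for all of them simultaneously. The run is trapped.

**Theorem 2.** Now $a^2=(D/4+o(1))d$, and $\theta_2$ is the novel seed. The right side of (2) is $(\gamma^2-1+o(1))d$. For non-seed samples, (F3) bounds the left side by $(\beta_0+o(1))d$, where

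$$\beta_0=D+2\gamma\sqrt{2\lambda(\gamma^2+1+D)}<\gamma^2-1.$$

The last inequality is the condition $\lambda<\kappa_D$. Thus cluster 2 is a singleton.

After averaging, $\|\theta_1\|=o(\sqrt d)$ and the right side of (2) is $(\gamma^2+D/4+o(1))d$. For non-seed samples the left side is at most

$$\big(D/2+2\gamma\sqrt{2\lambda(\gamma^2+D/4)}+o(1)\big)d\le(\beta_0+o(1))d.$$

For the seen seed it is negative. The partition is therefore fixed. ∎

### C. The Population Map

Let $\varphi$ and $Q$ be the standard normal density and upper tail. Describe a boundary by the halfspace $H=\{x:\langle u,x\rangle>s\}$, with $\|u\|=1$. Put

$$c=\langle u,e_1\rangle,\qquad z_1=s+ac,\qquad z_2=(s-ac)/\gamma.$$

For $X\sim P$, direct integration gives

$$p:=P(H)=\tfrac12\big(Q(z_1)+Q(z_2)\big),\qquad M:=\mathbb E[X\mathbf 1_H]=Ae_1+Bu,$$

$$A=\tfrac a2\big(Q(z_2)-Q(z_1)\big),\qquad B=\tfrac12\big(\varphi(z_1)+\gamma\varphi(z_2)\big)>0.\tag{3}$$

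In particular, $A$ has the sign of $(\gamma-1)s+(\gamma+1)ac$.

The means of the two sides are $\theta_+=M/p$ and $\theta_-=-M/(1-p)$. The density of $\langle u,X\rangle$ is below $1/2$. Along $u$, these means are therefore at least $p$ above $s$ and at least $1-p$ below $s$, respectively. Hence $\langle u,\theta_+-\theta_-\rangle\ge1$.

The next boundary has

$$u'=\frac M{\|M\|},\qquad s'=\|\theta_+\|\,\frac{1-2p}{2(1-p)}.\tag{4}$$

If $|c|=1$, then $c'=c$. Otherwise,

$$\frac{c'}{\sqrt{1-c'^2}}=\frac{c+A/B}{\sqrt{1-c^2}}.\tag{5}$$

For fixed $a,\gamma$, this defines a continuous map $T(c,s)=(c',s')$ that does not depend on $d$. Exchanging the two centers shows that $T(-c,-s)=-T(c,s)$.

The K-Means cost is the total variance minus

$$W(c,s)=p(1-p)\|\theta_+-\theta_-\|^2=\frac{\|M\|^2}{p(1-p)}.$$

Thus $W\circ T\ge W$. The inequality is strict unless $T$ fixes $(c,s)$, since otherwise a set of positive probability moves to a strictly nearer center.

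Finally, define

$$\Omega=\{c\ge0,\ s\ge0\}\setminus\{(0,0)\}\ \text{ if }\gamma>1,\qquad\Omega=\{c>0\}\ \text{ if }\gamma=1.$$

**Lemma 1.** Fix $\gamma\ge1$ and $a\ge9\gamma/4$.

(i) Uniformly in $(c,s)$, we have $s'=s/2+O(1)$.

(ii) At a fixed point of $T$, either $A=0$ and $W\le\gamma^2$, or both classes have error probability below 0.019 and $W\ge4\gamma^2$.

(iii) For each compact subset of $\Omega$ there is $n$ such that $W\circ T^n>2\gamma^2$ on a neighborhood of that subset.

**Lemma 2.** Suppose $\gamma$ is fixed, $a=O(\sqrt d)$, and

$$\epsilon:=(d+\ln N)\sqrt{\frac{\ln N}{Np_0}}\to0.$$

W.h.p., the following hold for all halfspaces with $p_0\le p\le1-p_0$. The sample masses of the two sides have relative error $O(\epsilon)$, and their sample means have error $O(\epsilon)$. The fraction of each class on either side has error $o(1)$. The next boundary $(\hat c,\hat s)$ of the sample iteration satisfies

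$$|\hat c-c'|=O(\epsilon),\qquad|\hat s-s'|=O\big(\epsilon(1+|s'|)\big).$$

We apply Lemma 2 in two situations. In the first, $p_0$ is constant and $N\ge d^4$. In the second, $p_0=e^{-\lambda d}$ with $0<\lambda<\liminf(\ln N)/d$. In both, $\epsilon=O(\sqrt{\ln d}/d)$.

### D. Proof of the Second Point of Theorem 1

Let $(c_t,s_t)$ be the boundary at iteration $t$, repeated forever after termination.

**Initialization.** The seeds are independent Gaussians with bounded means and covariances $\tau_jI_d$. Hence $\sqrt d\,c_0$ has a nondegenerate normal limit. If $\kappa>0$, then $s_0^2/(2\gamma^2d)\to\kappa$. If $\kappa=0$, the central limit theorem for the squared norms gives $s_0\Rightarrow\mathcal N(0,\tau_1/2)$.

After discarding an event of arbitrarily small probability, we may therefore assume for some fixed $\eta>0$ that

$$\eta\le\sqrt d\,|c_0|\le1/\eta,\qquad\text{and}\qquad\eta\le|s_0|\le1/\eta\ \text{ if }\kappa=0.$$

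Name the centers so that $s_0>0$ when $\gamma>1$, and $c_0>0$ when $\gamma=1$.

**The offset becomes bounded.** Choose a large constant $\bar s\ge1/\eta$. By Lemma 1(i), whenever Lemma 2 applies,

$$|s_t|>\bar s\ \Rightarrow\ \frac{s_{t+1}}{s_t}\in\Big[\frac13,\frac23\Big],\qquad|s_t|\le\bar s\ \Rightarrow\ |s_{t+1}|\le\bar s.$$

If $|s_t|\le\max(|s_0|,\bar s)$, both sides of the boundary have probability at least

$$\tfrac12Q\big((\max(|s_0|,\bar s)+a)/\gamma\big).$$

This is a positive constant when $\kappa=0$, and it is $e^{-(\kappa+o(1))d}$ when $\kappa>0$. By induction, Lemma 2 applies at every step. The first time $t_1$ with $|s_{t_1}|\le\bar s$ is $O(\ln d)$, and the bound persists afterwards.

**The boundary approaches a compact subset of $\Omega$.** Suppose first that $\gamma>1$. Take $\bar s$ large enough that $A>0$ whenever $s>\bar s$. For $t<t_1$, (5) gives $c_{t+1}\ge c_t-O(\epsilon)$, so $c_{t_1}\ge-o(1)$. The boundary at time $t_1$ is thus within $o(1)$ of

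$$[0,1]\times[\min(\eta,\bar s/3),\bar s]\subset\Omega.$$

Suppose next that $\gamma=1$. Now $A\ge0$ whenever $c\ge0$, so

$$c_{t_1}\ge c_0-O(\epsilon\ln d)\ge\eta/(2\sqrt d).$$

For $|s|\le\bar s$ and $0\le c\le1/2$, (3) gives $A\ge a^2\varphi(\bar s+a)c$ and $B\le\varphi(0)$. By (5), $c'\ge(1+\eta')c$ for a constant $\eta'>0$. Since $\epsilon=o(d^{-1/2})$, the sequence $c_t$ grows geometrically until the boundary lies in $[1/2,1]\times[-\bar s,\bar s]\subset\Omega$.

**The final boundary is accurate.** In either case, Lemma 1(iii) and continuity of $T$ give $W(c_t,s_t)\ge2\gamma^2-o(1)$ after boundedly many further steps.

The sample version of $W$ never decreases. By Lemma 2, it differs from $W$ by $o(1)$ uniformly on $|s|\le\bar s$. The final boundary therefore satisfies

$$|s|\le\bar s,\qquad W(c,s)\ge2\gamma^2-o(1),\qquad T(c,s)=(c,s)+o(1).$$

By compactness, it is within $o(1)$ of a fixed point with $W\ge2\gamma^2$. Lemmas 1(ii) and 2 give both accuracies at least $0.981-o(1)$. ∎

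### E. Proof of the Second Point of Theorem 2

Put $b=\sqrt D/2$, so that $a=(b+o(1))\sqrt d$. Say that a boundary has *type* $(c,r)$ if $c_t\to c$ and $(s_t-ac_t)/\sqrt d\to r$. Initially,

$$c=\sqrt{\frac D{\gamma^2+1+D}}>0,\qquad r=\frac{\gamma^2-1-D}{2\sqrt{\gamma^2+1+D}}.$$

Moreover, $s_0>0$ and $\kappa_D=r_+^2/(2\gamma^2)$.

Consider a boundary of type $(c,r)$ with $c>0$ and $s_t\ge0$. Then $z_1/\sqrt d\to r+2bc>r_+/\gamma$, while $z_2/\sqrt d\to r/\gamma$. The seen class consequently contributes an exponentially small share of $H$. Using $\varphi(z)/Q(z)=z_++O(1)$, we obtain

$$p=\exp\Big(-\frac{r_+^2}{2\gamma^2}d+o(d)\Big),\qquad\theta_+=ae_1+r_+\sqrt d\,u+o(\sqrt d).\tag{6}$$

Also $p\le1/2$, since $z_1+z_2\ge0$. Lemma 2 applies whenever $r_+$ is at most its initial value. In the case $D>\gamma^2-1$, we have $r<0$ and $p\to1/2$, so a constant $p_0$ suffices.

If $r>0$, put $R=\sqrt{b^2+r^2+2brc}$. By (4) and (6), the next offset is $(R/2+o(1))\sqrt d>0$, and the next type is

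$$\Big(\frac{b+rc}R,\ \frac{r^2-b^2}{2R}\Big).$$

Since $R\ge(r+b)/2$, the new value of $r$ is at most $(r-b)_+$. After boundedly many steps we have $r\le0$.

At that point $\theta_+=ae_1+o(a)$. By (4), the next boundary lies in the region

$$\{c\ge0.9,\ |s|\le0.6a\}.$$

Throughout this region, both classes have error probability at most $Q(0.3a/\gamma)\to0$. Hence $\theta_\pm=\pm ae_1+o(a)$ uniformly, and Lemma 2 keeps every later boundary in the region. ∎

### F. Proof of Theorem 3

Translate so that all means have norm $o(\sqrt d)$. The hypothesis implies $\ln N\le d/8$ for large $d$. Facts (F1)–(F3) remain valid for uniform seeds.

**Uniform seeds.** Condition on the classes of the seeds. Let $x_*$ be a seed of smallest variance $\sigma_*^2$, and let $x_0$ be a seed of larger variance $\sigma_0^2$. Apply the first-assignment calculation of Section V-B with $\tau_1=\sigma_*^2$ and $\tau_2=\sigma_0^2$. Every non-seed sample prefers $x_*$ to $x_0$, and each seed joins itself. So $x_0$ starts as a singleton.

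An $N\times d$ standard Gaussian matrix has operator norm at most $2(\sqrt N+\sqrt d)$ w.h.p. The data matrix therefore has operator norm $o(\sqrt{Nd})$. It follows that *every* set of at least $N/K$ samples has a mean of norm $o(\sqrt d)$.

At each later iteration, the largest cluster supplies such a center. The later-assignment calculation of Section V-B, with $\tau_U=\sigma_0^2$, shows that every sample other than $x_0$ prefers this center to $x_0$. The point $x_0$ stays with its own center, at distance zero. This proves the first point for uniform seeds.

**Other seeding methods.** Chi-squared tail bounds and a union bound over $N^2\le e^{d/4}$ pairs show that, w.h.p., all squared distances between distinct samples lie in $[d/C,Cd]$. Here $C$ depends only on $\gamma$.

On this event, each ordered tuple of seeds has at most $(\ell C^2)^K$ times its probability under uniform seeding. Any event of vanishing probability under uniform seeding thus has vanishing probability under the other methods. The first point follows.

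**Accuracy.** Let $L$ be the number of seeds of smallest variance. At most $L$ clusters contain more than one point, and each class has $(1/K+o(1))N$ samples. The overall accuracy is therefore at most $L/K+o(1)$.

Suppose the seeds chosen so far have smallest variance $\sigma_*^2$. Under uniform seeding, a further sample of class $i$ has squared distance $(\sigma_i^2+\sigma_*^2+o(1))d$ from the nearest seed. Since all squared distances are at most $Cd$, the same estimate holds for the average over class $i$. The comparison above transfers it to the other methods. A k-means++ draw consequently lands in class $i$ with conditional probability

$$\frac{\sigma_i^2+\sigma_*^2}{\sum_j(\sigma_j^2+\sigma_*^2)}+o(1)\le\frac{\gamma^2}K+o(1).\tag{7}$$

Under all three methods, each seed thus lands in a given class with conditional probability at most $\ell\gamma^2/K+o(1)$. When the variances are distinct, the $L$ seeds belong to one class. Hence

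$$\Pr(L\ge q)\le K\binom Kq\Big(\frac{\ell\gamma^2}K\Big)^q+o(1)\le K\Big(\frac{e\ell\gamma^2}q\Big)^q+o(1)\le Ke^{-q}+o(1).$$

This proves the second point.

For the third, the first seed is seen with limiting probability $1/2$. By (7), until a seen seed appears, each draw is seen with limiting probability $(1+\gamma^2)/(1+3\gamma^2)>1/3$. Afterwards this probability is $2/(3+\gamma^2)$. Therefore

$$\mathbb EL\le K(2/3)^K+1+\frac{2K}{3+\gamma^2}+o(1).\qquad∎$$

### G. Proof of Lemma 1

**(i)** The mean of class $j$ on $H$ is $\mu_j+\sigma_ju\,\varphi(z_j)/Q(z_j)$. As $s\to+\infty$, this equals $su+O(1)$ uniformly in $c$, and $sp\to0$. Equation (4) gives the claim. Symmetry covers $s\to-\infty$, and continuity covers bounded $s$.

**(ii)** By (5), a fixed point has $A=0$ or $|c|=1$.

If $A=0$, then $z_1=z_2=z$, $p=Q(z)$ and $\|M\|\le\gamma\varphi(z)$. For a standard normal $Z$,

$$\varphi(z)=\operatorname{Cov}(Z,\mathbf 1\{Z>z\})\le\sqrt{p(1-p)}.$$

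Thus $W\le\gamma^2$.

If $|c|=1$, project on $u$. The classes have means $\pm a$ and standard deviations at most $\gamma\le4a/9$. Exchanging the two sides if necessary, assume $s\ge0$.

A normal variable with mean $\mu$ and standard deviation $\sigma$ has conditional mean at most $\max(s,\mu)+0.8\sigma$ above $s$. Hence $\|\theta_+\|\le\max(s,a)+0.36a$. By (4), $s\le\|\theta_+\|/2$. These inequalities force $s\le0.68a$ and $\|\theta_+\|\le1.36a$.

Put $\rho=s/a$, and let $\xi$ be the probability that the class with mean $+a$ falls below $s$. Since $p\ge(1-\xi)/2$, we have

$$\rho\le\frac{1.36\,\xi}{1+\xi},\qquad\xi\le Q\big(2.25(1-\rho)\big).$$

Apply these two inequalities alternately:

| Bound on $\rho$ | Resulting bound on $\xi$ |
|---|---|
| $0.68$ | $Q(0.72)<0.24$ |
| $0.264$ | $Q(1.65)<0.05$ |
| $0.07$ | $Q(2.09)<0.019$ |

The other class has error probability at most $Q(2.25)<0.019$. By (3), $\|M\|\ge0.48a$. Hence $W\ge4\|M\|^2\ge4\gamma^2$.

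**(iii)** On $\Omega$ we have $A>0$, so $c'\ge c$ and $c'>0$. If $\gamma>1$, we also have $z_1+z_2\ge0$, so $p\le1/2$ and $s'\ge0$. Thus $T$ maps $\Omega$ into itself.

An orbit in $\Omega$ is bounded by (i). Its limit points lie in $\Omega$, because $c$ is positive after one step and never decreases. Monotonicity of $W$ gives $W(T\zeta)=W(\zeta)$ at any limit point $\zeta$. So $\zeta$ is a fixed point with $A>0$, and (ii) gives $W(\zeta)\ge4\gamma^2$.

The open sets $\{W\circ T^n>2\gamma^2\}$ therefore increase and cover $\Omega$. Any compact subset lies in one of them. ∎

### H. Proof of Lemma 2

Conditioning on the classes of the seed samples is conditioning on an event of constant probability. It therefore suffices to treat an i.i.d. sample, with empirical law $\hat P$.

We use the relative Vapnik–Chervonenkis inequality [16, Theorem 5.1] in the following form. For a class of sets of VC dimension at most $V$, with probability at least $1-1/N$, every set $F$ in the class satisfies

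$$|\hat P(F)-P(F)|\le C\big(\beta\sqrt{P(F)}+\beta^2\big),\qquad\beta^2=\frac{V\ln N}N,$$

where $C$ is an absolute constant.

Apply this to intersections of two halfspaces, for which $V=O(d)$. Since $\beta^2=o(p_0)$, the sample mass of $H$ satisfies $|\hat p-p|=O(\beta\sqrt p)$. Applying the inequality within each class gives the claim about class fractions.

Take $\Lambda=C'\sqrt{d+\ln N}$ with $C'$ large. Then w.h.p. all samples have norm at most $\Lambda$, and

$$\mathbb E\big[\|X\|\mathbf 1\{\|X\|>\Lambda\}\big]\le1/N.$$

For a unit vector $w$,

$$\langle w,x\rangle\mathbf 1_H(x)=\int_0^\infty\Big(\mathbf 1\{x\in H,\ \langle w,x\rangle>t\}-\mathbf 1\{x\in H,\ \langle w,x\rangle<-t\}\Big)dt.$$

Use the VC inequality for $t\le\Lambda$ and the tail bound for $t>\Lambda$. The sample version $\hat M$ of $M$ then satisfies $\|\hat M-M\|=O(\Lambda\beta\sqrt p)$. Since $\|\theta_+\|=O(\Lambda)$,

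$$\Big\|\frac{\hat M}{\hat p}-\frac Mp\Big\|\le\frac{\|\hat M-M\|+\|\theta_+\|\,|\hat p-p|}{\hat p}=O\Big(\frac{\Lambda\beta}{\sqrt p}\Big)=O(\epsilon).$$

The same argument applies to the complement of $H$.

The population centers are at distance at least 1, so the new unit normal has error $O(\epsilon)$. Their midpoint is $s'u'$, so the new offset has error $O(\epsilon(1+|s'|))$. ∎

## VI. Conclusion

For a single run of Lloyd's algorithm from sample seeds, the two-Gaussian guarantee of [1] cannot hold with high probability at a subexponential sample size. We determined the exact exponent and showed that labeled seeds and additional classes can make the problem worse.

These are asymptotic statements about isotropic Gaussians and specific seeding rules. They do not limit the global K-Means optimum or methods that first reduce the dimension. We also do not claim that the trap explains the experiments in [1], which use learned embeddings and report imbalance rates close to 1. The results do suggest a design rule for clustering in high dimension: give all initial centers the same noise level, whether or not their classes have labels.
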